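# Rao's score test for large dimensional covariance structures with many unknown parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the null distribution of Rao's score statistic for the hypothesis that a Gaussian covariance matrix lies in a smooth, scale invariant model, when the dimension $p$ and the number $d$ of fitted parameters grow with the sample size $n$. We assume $p\to\infty$, $p=O(n)$, $d=o(p^2)$ and an explicit growth condition that allows $d\gg n$. The statistic is then asymptotically a chi-square variable shifted by a constant $b$, given in closed form by two curvatures of the model. Hence the classical test keeps its level if and only if $b=o(p)$, and subtracting an estimate of $b$ restores the level otherwise. The growth condition holds, and no correction is needed, whenever $d=o(n/\log^2n)$. For $p\asymp n$ this bound is sharp up to the logarithm. The shift vanishes for linear covariance structures and is negligible for separable ones. For a graphical model at a diagonal covariance matrix, $nb$ is the number of induced paths of length two.

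## 1. Introduction

In applications a covariance matrix is seldom specified completely. It is assumed to be banded, stationary, separable or Markov with respect to a graph, and the remaining parameters are estimated. These parameters can far outnumber the observations. Given a sample from a $p$-dimensional normal distribution with covariance matrix $\Sigma$, we therefore consider
$$H_0:\Sigma\in\mathcal M\quad\text{vs.}\quad H_1:\Sigma\notin\mathcal M,\tag{1}$$
where $\mathcal M$ is a $d$-dimensional manifold of positive definite matrices that is closed under multiplication by positive scalars.

For fixed $p$, the likelihood ratio test and Rao's score test [19] are both calibrated by a chi-square law. For standard covariance hypotheses the first loses this calibration once $p$ reaches order $\sqrt n$ [11]. Jiang [12] corrected the second for a specified $\Sigma$ when $p/n\to q<\infty$. Limit theorems for statistics of score type are also known for sphericity [14], complete independence [20] and block independence [3], where the estimator is explicit. General and linear structures with a fixed number of parameters are treated in [25, 26].

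Much less is known when the estimator is implicit and $d$ is large. Tests of a graphical model have used maximum statistics [13] or resampling [15]. For separability, the tests in [21] can be calibrated by simulation. Masak et al. [16] also simulate, noting that estimation of the factors leaves no simple null law available. Simulations in psychometrics [10, 24] suggest that the score statistic, known there as the reweighted least squares statistic [4], tolerates many variables far better than the likelihood ratio.

This paper gives one theorem for general smooth models, under normality, $p=O(n)$, $d=o(p^2)$ and the growth condition (B) below. First, estimation of the parameters changes the chi-square law only by an explicit shift. For fixed $p$, corrections of order $1/n$ go back to Harris [9]. The point here is that such a term, expressed through the curvatures of Efron and Amari [1, 6], governs the test even when $d\gg n$. Moreover, the shift yields a necessary and sufficient condition for the classical test to be valid, and a corrected test. Finally, when $p/n\to q\in(0,\infty)$, the corrected test attains the best average power against isotropic dense alternatives found in [8] for a known $\Sigma$.

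Section 2 reviews the statistic and states the expansion on which the paper rests. Section 3 gives the main theorem, Section 4 applies it to particular structures, and Section 5 concludes. The proofs of the lemmas are in Appendix A.

## 2. Preliminary

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and $X\circ Y=(XY+YX)/2$. We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or multilinear map. The operator norm is $\|\cdot\|$, the Schatten norms are $\|\cdot\|_s$, and $x\lesssim y$ means $x=O(y)$. All objects may depend on $n$.

### 2.1. Rao's score test

Let $x_1,\dots,x_n$ be independent $N_p(0,\Sigma)$ vectors and $S=n^{-1}\sum x_ix_i^\top$. If the mean is unknown, $S$ is the unbiased sample covariance matrix and $n$ is the sample size minus one. The distribution of $S$ is then the same.

Evaluating the score and information of [12] at the estimator $\hat\Sigma$ fitted under $H_0$ gives
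$$\mathrm{RST}=\frac n2\operatorname{tr}\big[(\hat\Sigma^{-1}S-I)^2\big].\tag{2}$$
The classical test compares RST with the upper $\alpha$ quantile $\chi^2_{\nu,\alpha}$, where $\nu=p(p+1)/2-d$.

### 2.2. Curvature and size of a covariance model

Fix the true $\Sigma\in\mathcal M$.

**Condition (A).** There are a $d$-dimensional subspace $T\subset\mathbb S$ and a $C^5$ map $B$ on $\{h\in T:\|h\|<c_0\}$ such that $\Sigma^{1/2}B(h)^{-1}\Sigma^{1/2}$ parametrizes a neighbourhood of $\Sigma$ in $\mathcal M$. Further, $B(0)=I$, $B'(0)u=u$, and
$$\|B^{(k)}(h)[u_1,\dots,u_k]\|_s\le C_0\prod_i\|u_i\|_{s_i},\qquad 1\le k\le5,\quad \frac1s=\sum_i\frac1{s_i}\le1.\tag{3}$$
The constants $c_0,C_0$ do not depend on $n$.

By Hölder's inequality, (3) holds for $I+h$, $(I-h)^{-1}$ and $e^h$, whatever $T$ is.

Let $\Pi$ be the orthogonal projection onto $T$, let $\Pi^\perp$ be its complement, and let $A_1,\dots,A_d$ be an orthonormal basis of $T$. Define bilinear maps on $T$ by
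$$J(u,v)=\Pi^\perp(u\circ v),\qquad K=\Pi^\perp B''(0),\qquad L=2J-K.$$
Thus $K$ and $L$ are the second fundamental forms of the whitened model, viewed as a set of precision matrices and as a set of covariance matrices respectively. Write $\bar K=\sum_iK(A_i,A_i)$, and similarly for other bilinear maps. The shift is
$$b=b(\Sigma)=\frac1n\Big\{|L|^2+2\langle K,L\rangle+\frac32|\bar L|^2+\langle\bar K,\bar L\rangle\Big\}.\tag{4}$$

Let $G$ be a standard Gaussian vector of $T$, and put $M=\sum_iA_i^2$ and $D=\max(1,\mathbb E\|G\|^2)$. For a graphical model, $D$ plays the role of the maximal degree. By $\|G\|\le|G|\le\sqrt p\,\|G\|$, comparison with a Gaussian vector of $\mathbb S$, and the matrix Khintchine inequality [22],
$$d/p\le D\lesssim\min\{d,\ p,\ 1+\|M\|\log p\}.\tag{5}$$
Put
$$\delta=\sqrt{D\log n/n},\qquad r=\sqrt{d\log n/n},\qquad\rho=\delta r.$$

Let $\mathcal O$ be the group of orthogonal $O$ with $OTO^\top=T$ and $B(OhO^\top)=OB(h)O^\top$. Let $\gamma$ be the supremum of $\|\Pi F\|_1$ over all $F\in\mathbb S$ that commute with $\mathcal O$ and have $\|F\|_1\le1$.

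**Condition (B).** $p\to\infty$, $p=O(n)$, $d=o(p^2)$, and
$$\varepsilon\,(1+n\rho^2/p)\to0.$$
Here $\varepsilon=\delta+\rho$. If $\gamma\delta\to0$, one may instead take $\varepsilon=\delta$.

### 2.3. Expansion of the statistic

**Lemma 2.1.** *Assume (A) and (B). There is a constant $c_1>0$ such that, with probability tending to one, the likelihood equations have exactly one root $h$ with $\|h\|\le c_1$. This root is a local maximum and satisfies $\|h\|\lesssim\varepsilon$.*

From now on $\hat\Sigma$ is this consistent root. Put $z_i=\Sigma^{-1/2}x_i$, $W=\Sigma^{-1/2}S\Sigma^{-1/2}-I$ and
$$R_0=\frac n2|W|^2-p\operatorname{tr}W,\qquad\eta=\varepsilon(p+n\rho^2).$$

**Lemma 2.2.** *Under (A) and (B),*
$$\mathrm{RST}=R_0-d+b+O_P(\eta+\sqrt d),\qquad b(\hat\Sigma)=b+O_P(\eta),\qquad|b|\lesssim dD/n.$$

## 3. The Proposed Testing Statistic

Define the corrected statistic
$$\mathrm{CRST}=\frac{\mathrm{RST}-\nu-b(\hat\Sigma)}{\sqrt{2\nu}}.$$
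Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile.

**Theorem 3.1.** *Under $H_0$ and Conditions (A) and (B), $\mathrm{CRST}\Rightarrow N(0,1)$. Moreover, for each $\alpha\in(0,1)$,*
$$P(\mathrm{RST}>\chi^2_{\nu,\alpha})=\Phi(b/p-z_\alpha)+o(1).\tag{6}$$
*Hence the size of the classical test tends to $\alpha$ if and only if $b=o(p)$.*

*Proof.* Let $R_1=n^{-1}\sum_{i<k}\langle z_iz_i^\top-I,\,z_kz_k^\top-I\rangle$. Cai and Ma [5] proved that $R_1/p\Rightarrow N(0,1)$ whenever $n,p\to\infty$. Expanding $|W|^2$ gives
$$R_0-\frac{p(p+1)}2-R_1=\frac1{2n}\sum_i\big\{(|z_i|^2-p)^2-2|z_i|^2\big\},$$
which has mean zero and variance $O(p^2/n)$. Condition (B) gives $\eta+\sqrt d=o(p)$ and $\sqrt{2\nu}\sim p$. So Lemma 2.2 yields
$$\frac{\mathrm{RST}-\nu-b}{\sqrt{2\nu}}=\mathrm{CRST}+o_P(1)=\frac{R_1}p+o_P(1).\tag{7}$$
Finally, $(\chi^2_{\nu,\alpha}-\nu)/\sqrt{2\nu}\to z_\alpha$. ∎

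The first corollary requires no knowledge of the curvatures or of $\gamma$.

**Corollary 3.1.** *Assume $H_0$, (A), $p\to\infty$, $p=O(n)$ and $d=o(p^2)$. The size of the classical test tends to $\alpha$ if*
$$D\log n=o(n)\quad\text{and}\quad dD\log^2n=o(np).$$
*In particular, it does so if $d=o(n/\log^2n)$.*

*Proof.* We have $\delta\to0$ and $n\rho^2=o(p)$, so $\rho\to0$ and (B) holds. Also $|b|\lesssim dD/n=o(p)$. The last claim follows from (5). ∎

For the power, let $\Gamma$ be a GOE matrix with off-diagonal variance one, fix $\omega>0$, and put $A=\omega\Gamma/n$. Consider the mixture alternative with covariance matrix $\Sigma^{1/2}(I+A+A^2)^{-1}\Sigma^{1/2}$.

**Corollary 3.2.** *Assume (A), (B) and $p/n\to q\in(0,\infty)$. Against this alternative, the test $\mathrm{CRST}>z_\alpha$ has limiting power $\Phi(\omega^2q/2-z_\alpha)$. No test of asymptotic level $\alpha$ does better, even if $\Sigma$ is known.*

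*Proof.* By [8, Theorem 1 and Lemma 1], the log likelihood ratio of the mixture to the null is $sR_1/p-s^2/2+o_P(1)$, with $s=\omega^2q/2$. Apply (7), Le Cam's third lemma and the Neyman–Pearson lemma. ∎

## 4. Study of Particular Structures

Throughout this section $p\to\infty$ and $p=O(n)$. In Sections 4.1 and 4.2 the model is defined by a linear space $\mathcal L$. If $\Sigma$ has bounded condition number, Anderson's inequality shows that $D$ is at most a constant times its value computed with $\mathcal L$ in place of $T$.

### 4.1. Linear covariance structures

Let $\mathcal M$ consist of the positive definite elements of $\mathcal L$. Then $T=\Sigma^{-1/2}\mathcal L\Sigma^{-1/2}$ and $B(h)=(I-h)^{-1}$. Hence $L=0$ and $b=0$, so the classical test is valid whenever (B) holds.

For Toeplitz matrices $d=p$. The normalized $k$th diagonal has squared operator norm at most $2/(p-k)$, so (5) gives $D\lesssim\log^2p$ when $\Sigma$ is well conditioned. Corollary 3.1 applies.

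For sphericity, $2\,\mathrm{RST}/n$ has limiting variance $4q^2$, in agreement with [14]. The sphericity corollary in the arXiv version of [12] retains the value $4q^2(1+2q)$ of the simple hypothesis, and should be amended accordingly.

### 4.2. Graphical models

If $\Sigma^{-1}\in\mathcal L$, then $T=\Sigma^{1/2}\mathcal L\Sigma^{1/2}$ and $B(h)=I+h$. The root is the global maximum, by concavity. Here $K=0$ and
$$nb=4|J|^2+6|\bar J|^2.$$

Let $\mathcal L$ consist of the matrices supported on the diagonal and on the edges of a graph with maximal degree $m=o(p)$. Then $d\le p(m+1)$, and $D\lesssim m+\log p$ for well conditioned $\Sigma$ by [2]. Corollary 3.1 shows that the classical test is valid for every such graph with $m=o(\sqrt n/\log n)$. This includes non-decomposable graphs, and it also holds when the zeros are imposed on $\Sigma$.

Now let $\Sigma$ be diagonal. Then $\mathcal O$ contains all sign changes, so $\gamma=1$ and (B) holds for $m=o(n^{3/5}/\log n)$. The matrix $M$ is diagonal, so $\bar J=0$.

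In the basis formed by the $e_ie_i^\top$ and the $(e_ie_j^\top+e_je_i^\top)/\sqrt2$, the map $J$ is nonzero only on pairs of edges $ij,jk$ with $i,k$ distinct and nonadjacent. There it has squared norm $1/8$. Thus, if $w$ is the number of induced paths of length two,
$$b=\frac wn,\qquad P(\mathrm{RST}>\chi^2_{\nu,\alpha})=\Phi\Big(\frac w{np}-z_\alpha\Big)+o(1).$$

A band of half-width $k=o(p)$ has $w\sim pk(k+1)/2$. For diagonal $\Sigma$ and $k=o(n^{3/5}/\log n)$ we obtain the following sizes.

| Hypothesis | Size of the classical test |
|---|---|
| $\Sigma$ is $k$-banded | $\alpha+o(1)$ |
| $\Sigma^{-1}$ is $k$-banded | $\Phi(k^2/(2n)-z_\alpha)+o(1)$ |

The two models have the same dimension and the same tangent space. Only the second breaks down at $k\asymp\sqrt n$.

The bound on $d$ in Corollary 3.1 is sharp up to the logarithm. Take the star graph, for which $d=2p-1$, and let $p/n\to q>0$. Here $\mathrm{RST}=n\sum_{i<j}\hat r_{ij}^2$, where the $\hat r_{ij}$ are the sample partial correlations of the leaves given the centre. They are distributed as ordinary correlations from $n-1$ observations.

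Theorem 3.1 for the diagonal model gives $\{(n-1)\sum\hat r_{ij}^2-\nu\}/p\Rightarrow N(0,1)$. The size therefore tends to $\Phi(q/2-z_\alpha)>\alpha$.

### 4.3. Separable structure

Let $\mathcal M=\{\Sigma_1\otimes\Sigma_2\}$ with $p=p_1p_2$. Then $T=\{u\otimes I+I\otimes v\}$ and $B(h)=e^h$. The root is the global maximum, because the likelihood is concave along these exponential curves.

Only multiples of $I$ commute with $\mathcal O$, so $\gamma=1$ and $\bar J=0$. Also $K=L=J$ and $|J|^2=2d_1d_2/p$, where $d_i=p_i(p_i+1)/2-1$. Hence $b=O(p/n)$.

With $\varpi=\max(p_1/p_2,p_2/p_1)$ we have $D\lesssim\varpi$ and $d\lesssim p\varpi$. Thus
$$(\mathrm{RST}-\nu)/\sqrt{2\nu}\Rightarrow N(0,1)$$
for every separable $\Sigma$, provided $\min(p_1,p_2)\to\infty$ and $\varpi=o(n^{3/5}/\log n)$. Since $2\,\mathrm{RST}/(np)$ is the statistic of [16], this gives its Gaussian null limit.

## 5. Conclusion

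Under (A) and (B), the validity of Rao's test for a large covariance structure is decided by the single number (4), and the test can be corrected by estimating that number. The proof uses normality and $p=O(n)$. Non-Gaussian data and $p/n\to\infty$ are not covered, and we do not claim that (B) is necessary. The results are asymptotic, and we report no simulations.

## Appendix A. Derivations and Proofs

We whiten the data, so that $\Sigma=I$, $S=Z^\top Z/n$ with $Z$ standard Gaussian, and $W=S-I$. Put $\xi=\Pi W$ and $\zeta=\Pi^\perp W$. In an orthonormal basis $(N_\alpha)$ of $\mathbb S$, the coordinates of $W$ are uncorrelated with variance $\sigma^2=2/n$. An asterisk denotes an adjoint, and $O(\cdot)$ for vectors refers to $|\cdot|$.

### A.1. Tools

**Contractions.** Let $G,G_1,G_2,\dots$ be independent standard Gaussian vectors of $T$. For a multilinear $\Theta$ and an operator $\Lambda$ on $T$,
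$$|\Theta|^2=\mathbb E|\Theta(G_1,G_2,\dots)|^2,\qquad\sum_i\Theta(A_i,\Lambda A_i)=\mathbb E\Theta(G,\Lambda G).$$
Anderson's inequality gives $\mathbb E\|\Lambda G\|^2\le\|\Lambda\|^2D$.

Call a bilinear $\Theta$ *admissible* if $|\Theta(u,v)|\lesssim\min(\|u\||v|,|u|\|v\|)$. For such $\Theta$,
$$|\Theta|\lesssim\sqrt{dD},\qquad\Big|\sum_i\Theta(A_i,\Lambda A_i)\Big|\lesssim\sqrt D\,|\Lambda|,\qquad|\langle\Theta,X\rangle|\lesssim\sqrt D\,|X|.\tag{A.1}$$
Here $\langle\Theta,X\rangle$ is the bilinear form $\langle\Theta(\cdot,\cdot),X\rangle$, identified with an operator on $T$. The last bound follows from $|\langle\Theta,X\rangle|^2=\mathbb E\sup_{|v|=1}\langle\Theta(G,v),X\rangle^2$. In particular, (A.1) gives $|b|\lesssim dD/n$.

**Integration by parts.** Split the rows of $Z$ into blocks $Z_1,Z_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with sample covariance matrices $S_j=I+W_j$. Let $\partial_\alpha$ be differentiation with respect to $S$ in the direction $N_\alpha$. Gaussian integration by parts for the vector field $ZF(S)$ gives the Stein–Haff identity [7]
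$$n\,\mathbb E\operatorname{tr}(WF)=2\,\mathbb E\sum_\alpha\operatorname{tr}(N_\alpha S\,\partial_\alpha F).\tag{A.2}$$
The matrix $F$ need not be symmetric. Using $Z_jF$ gives the same identity with $W_j,S_j$ in place of $W,S$. In that version $F$ may also depend on the other block, which is held fixed.

**Concentration.** Fix a large constant $c$.

**Lemma A.1.** *Let $\mathcal K\subset\{\|S\|\le C\}$ be closed and convex, and let $Y$ be a $\Lambda$-Lipschitz map from $\mathcal K$ to a Euclidean space. Let $N$ be a seminorm with $N(x)\le N_0|x|$, and let $g$ be standard Gaussian in that space. There is an $O(\Lambda/\sqrt n)$-Lipschitz function $\tilde Y$ of $Z$, equal to $Y(S)$ when $S\in\mathcal K$, such that with probability at least $1-n^{-c}$,*
$$N(\tilde Y-\mathbb E\tilde Y)\lesssim\Lambda n^{-1/2}\{\mathbb EN(g)+N_0\sqrt{\log n}\}.$$

*Proof.* Project $Z$ onto $\{\|Z\|^2\le Cn\}$, form the sample covariance matrix, project it onto $\mathcal K$, and apply $Y$. The Maurey–Pisier inequality [18] gives
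$$\mathbb EN(\tilde Y-\mathbb E\tilde Y)\le\tfrac\pi2\,\mathbb EN(\tilde Y'(Z)\tilde Z),$$
where $\tilde Z$ is an independent copy of $Z$. Apply Anderson's inequality and Gaussian concentration. ∎

Since $p=O(n)$, we have $\|S\|\le C$ except with exponentially small probability. Taking $Y=W$ gives, with probability $1-O(n^{-c})$,
$$\|W\|\lesssim1,\quad\|\xi\|\lesssim\delta,\quad|\xi|\lesssim r,\quad\|\langle\Theta,W\rangle\|\lesssim\delta\ \ \text{for }\Theta=B''(0),J,K.\tag{A.3}$$
For the last bound, $\langle\Theta,g\rangle$ is a matrix Gaussian series with variance parameter $\sup_{|v|=1}\mathbb E|\Theta(G,v)|^2\lesssim D$. Its expected norm is therefore $O(\sqrt{D\log n})$ by [22].

Next let $F_\theta:T\to\mathbb S$ be deterministic linear maps, indexed by the unit ball of a normed space of dimension at most $2d$. Suppose that $\|F_\theta\|\le\Lambda$ and that $\theta\mapsto F_\theta$ is $\Lambda$-Lipschitz. Dudley's bound [23] gives $\mathbb E\sup_\theta|F_\theta^*g|\lesssim\Lambda\sqrt d$. So, with the same probability,
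$$\sup_\theta|F_\theta^*W|\lesssim\Lambda r.\tag{A.4}$$
If $F_\theta$ and $\Lambda$ also depend on $G$, then (A.4) holds for root mean squares over $G$. We use (A.4) for a fixed number of families, indexed by operator norm balls of $T$ or of $T\times T$.

**Cutoff.** All these inequalities bound seminorms of $W$. After doubling the constants, they define a closed, convex, $\mathcal O$-invariant set $\mathcal K$. A product of Lipschitz cutoffs of the seminorms gives an invariant function $\chi(S)\in[0,1]$ supported in $\mathcal K$. It has polynomially bounded gradient, and $P(\chi\ne1)=O(n^{-c})$.

All integrands below are polynomially bounded on the support of $\chi$. Hence terms containing $\nabla\chi$ are negligible, and $\chi$ may be removed from the expectation of a polynomial.

### A.2. Proof of Lemma 2.1

Put $H=B-I$, $U=I-B^{-1}$ and $\Delta=S-B^{-1}=W+U$. The estimator is a critical point of
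$$f(h)=\langle B(h),S\rangle-\log\det B(h).$$
The gradient is $B'^*\Delta$, and the Hessian is
$$\mathcal H[u,v]=\langle B''[u,v],\Delta\rangle+\operatorname{tr}\{(B'u)B^{-1}(B'v)B^{-1}\}.$$
On $\mathcal K$, (3) and (A.3) give $\|\mathcal H-I\|\lesssim\delta+\|h\|$. Thus $\frac12\le\mathcal H\le\frac32$ on a fixed ball $\|h\|\le c_1$, which proves uniqueness. By (3) we also have
$$|\langle B'^*U-h,v\rangle|\lesssim\min\big(\|h\||h||v|,\ \|h\|^2\|v\|_1\big).\tag{A.5}$$

From now on $h=h(S)$ minimizes $f$ over $\mathcal C=\{\|h\|\le C_1\varepsilon\}$, with $C_1$ large. Strong convexity gives $|h-h_0|\le2|\nabla f(h_0)|$ for every $h_0\in\mathcal C$.

We have $\nabla f(0)=\xi$. Also $|\nabla f(-\xi)|\lesssim\rho$, by (A.5) and by (A.4) for the family $B'(\theta)-B'(0)$ with $\|\theta\|\lesssim\delta$. Hence
$$|h|\le2|\xi|,\qquad|h+\xi|\lesssim\rho,\tag{A.6}$$
with constants independent of $C_1$. If $\varepsilon=\delta+\rho$, then $h$ is interior to $\mathcal C$ and is therefore a root.

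Suppose instead that $\varepsilon=\delta$ and $\gamma\delta\to0$. The point $h$ is the Euclidean projection onto $\mathcal C$ of
$$y=h-\nabla f(h)=-\xi-(B'(h)-B'(0))^*W-(B'^*U-h).$$
The variational inequalities for two minimizers give
$$|h(\tilde S)-h(S)|\le2|B'(h(S))^*(\tilde S-S)|.$$
So $y$ is Lipschitz on $\mathcal K$ with an absolute constant. Also $\partial_\alpha h=\Lambda B'^*N_\alpha$ almost everywhere, with $\|\Lambda\|\le2$. Lemma A.1 gives $\|y-\mathbb E\chi y\|\lesssim\delta$ with probability $1-O(n^{-c})$.

For $v\in T$, (A.2) shows that, up to a negligible term,
$$\mathbb E\chi\langle(B'(h)-B'(0))v,W\rangle=\frac2n\mathbb E\chi\operatorname{tr}\{(B'G)\,S\,B''[v,\Lambda G]\}\lesssim\frac Dn\|v\|_1.$$
The matrix $\mathbb E\chi y\in T$ commutes with $\mathcal O$. Its norm is therefore attained on some $v=\Pi F$, where $F$ commutes with $\mathcal O$ and $\|F\|_1\le1$. With (A.5),
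$$\|\mathbb E\chi y\|\lesssim\gamma(D/n+C_1^2\delta^2)=o(\delta).$$
Thus $\|y\|\le C\delta$ with $C$ independent of $C_1$. For $C_1>2C$ we get $h=y$, an interior root. In this case we multiply $\chi$ by one more cutoff, which enforces $\|y\|\le2C\delta$. ∎

### A.3. Proof of Lemma 2.2: the variance

Write $R=\mathrm{RST}$ and work on the support of $\chi$. The implicit function theorem gives
$$\partial_\alpha B=-\mathcal GN_\alpha,\qquad\mathcal G=B'\mathcal H^{-1}B'^*.$$

Scale invariance gives $v(h)\in T$ with $B'v=B$, so that $\langle\nabla f,v\rangle=\langle B,S\rangle-p$. Evaluate this identity, and its derivative in $h$, at the root. Together with $B'^*\Delta=0$, this gives
$$\langle B,S\rangle=p,\qquad\mathcal G\Delta=0,\qquad\mathcal GS=\mathcal GB^{-1}=B.\tag{A.7}$$

Hence $R=\frac n2\{\operatorname{tr}(BS)^2-p\}$. Since $SBS=B^{-1}+2\Delta+\Delta B\Delta$, we obtain $\nabla R=n\{B\Delta B-\mathcal G(\Delta B\Delta)\}$, and so
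$$\nabla(R-R_0)=n(B\Delta B-W)-n\mathcal G\Big(\Delta B\Delta-\frac pnS\Big)-pH.$$

Put $\Omega=W^2-(p/n)S$. By (A.6), the matrices $B\Delta B-W$, $\Delta B\Delta-W^2$ and $H$ are $O(|\xi|)$. Also $|\mathcal G\Omega|\lesssim|\Pi\Omega|+\varepsilon|\Omega|$.

We have $\mathbb E|\xi|^2=2d/n$ and $\mathbb E\chi|\Omega|^2\lesssim p^2/n$. The map $\Omega$ is Lipschitz on $\mathcal K$ and $\mathbb E\Omega=I/n$. The Poincaré inequality, applied to each coordinate of its extension, gives $\mathbb E\chi|\Pi\Omega|^2\lesssim d/n$.

Finally, $|\nabla_Z|^2\lesssim|\nabla_S|^2/n$ on $\mathcal K$. A second use of the Poincaré inequality yields
$$\operatorname{Var}\{\chi(R-R_0)\}\lesssim d+\varepsilon^2p^2.\tag{A.8}$$

### A.4. Proof of Lemma 2.2: the mean

Write $X\simeq Y$ if $\mathbb E\chi X=\mathbb E\chi Y+O(\eta)$. We prove that $R\simeq\nu+b$.

Put $\kappa=\delta\sqrt d=r\sqrt D$. By (5), each of $(p+d)/n$, $\varepsilon dD/n$, $\varepsilon\kappa^2$ and $n\varepsilon\rho^2$ is $O(\eta)$. Let $\mathcal G_{\alpha\beta}$ be the entries of $\mathcal G$. Repeated Greek indices are summed.

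**Step 1: reduction.** We have $\operatorname{tr}(BS)^2=\operatorname{tr}(HS)^2+2\operatorname{tr}BS^2-\operatorname{tr}S^2$. Apply (A.2) with $F=BS$, using $\sum N_\alpha^2=(p+1)I/2$ and $\langle B,S\rangle=p$. This gives
$$n\operatorname{tr}BS^2\simeq np+p(p+1)-2\mathcal G_{\alpha\beta}\operatorname{tr}(N_\alpha SN_\beta S).$$
Since $n\mathbb E\operatorname{tr}S^2=np+p(p+1)$,
$$R\simeq\frac{p(p+1)}2+\frac n2\operatorname{tr}(HS)^2-2\mathcal G_{\alpha\beta}\operatorname{tr}(N_\alpha SN_\beta S).$$

For a symmetric matrix $X=X(S)$, the law of $ZXZ^\top$ is invariant under orthogonal conjugation. All orthonormal coordinates of its traceless part therefore have the same second moment. Comparing with the entries in the off-diagonal block gives
$$\mathbb E\operatorname{tr}(XS)^2=\frac1n\mathbb E\langle X,S\rangle^2+\Big(1+\frac1n-\frac2{n^2}\Big)\mathbb E\operatorname{tr}(XS_1XS_2).$$

Apply this to $\chi^{1/2}H$ and to $\chi^{1/2}B'\mathcal H^{-1/2}A_i$ for each $i$. By (A.7), $\langle H,S\rangle=-\operatorname{tr}W$ and $\langle S,\mathcal GS\rangle=p$. So the first term on the right, and the factor $1/n-2/n^2$, contribute only $O((p+d)/n)$. By exchangeability of the rows,
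$$R\simeq\frac{p(p+1)}2+I_1-2I_2+I_3-2I_4,\tag{A.9}$$
where
$$I_1=\frac n2\{|H|^2+2\langle H^2,W\rangle\},\qquad I_2=\mathcal G_{\alpha\beta}\langle N_\alpha\circ N_\beta,I+2W\rangle,$$
$$I_3=\frac n2\operatorname{tr}(HW_1HW_2),\qquad I_4=\mathcal G_{\alpha\beta}\operatorname{tr}(N_\alpha W_1N_\beta W_2).$$

**Step 2: the terms $I_3$ and $I_4$.** Put $v_\alpha=\mathcal H^{-1}B'^*N_\alpha$. Differentiating $\mathcal G$ gives the symmetric tensor
$$\mathcal T_{\alpha\beta\lambda}=\partial_\lambda\mathcal G_{\alpha\beta}=f'''[v_\alpha,v_\beta,v_\lambda]-\langle B''[v_\alpha,v_\beta],N_\lambda\rangle-\langle B''[v_\beta,v_\lambda],N_\alpha\rangle-\langle B''[v_\lambda,v_\alpha],N_\beta\rangle.$$

Let $\tau(X_1,X_2,X_3)=\operatorname{tr}(X_1Y_1X_2Y_2X_3Y_3)$ for given matrices $Y_j$, and put $\hat G_j=B'\mathcal H^{-1}G_j$. The contraction $\langle\mathcal T,\tau\rangle$ is the expectation over the $G_j$ of
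$$f'''[G_1,G_2,G_3]\,\tau(\hat G_1,\hat G_2,\hat G_3)-\tau(B''[G_1,G_2],\hat G_1,\hat G_2)-\text{two similar terms}.$$
Use Cauchy–Schwarz for the first term, where both trilinear forms have norm of order $\sqrt{dD}$, and Hölder for the others. This gives
$$|\langle\mathcal T,\tau\rangle|\lesssim dD\prod_j\|Y_j\|.\tag{A.10}$$

Let $\mathcal T_0$ be the deterministic value of $\mathcal T$ at $S=I$. Replacing $\mathcal H^{-1}$ by $I$ and $h$ by $0$ costs $\varepsilon$ times the bound (A.10). The only remaining difference is the term $\langle B'''(0),W\rangle$ of $f'''$. Its mean squared norm is $\sigma^2|B'''(0)|^2\lesssim\delta^2dD$. Hence $\mathbb E\chi|\langle\mathcal T-\mathcal T_0,\tau\rangle|\lesssim\varepsilon dD$ when the $Y_j$ have bounded norm.

Integration by parts in $Z_1$ now gives
$$I_4\simeq\frac2n\mathcal T_{\alpha\beta\lambda}\operatorname{tr}(N_\lambda S_1N_\alpha W_2N_\beta)\simeq0,$$
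because the expression with $\mathcal T_0$ has mean zero by independence of the blocks.

For $I_3$, integration by parts in $Z_1$ gives
$$I_3\simeq-\operatorname{tr}\{W_2\,\mathcal G_{\alpha\beta}(HN_\alpha S_1N_\beta+N_\beta N_\alpha S_1H)\}.$$
Integrate by parts in $Z_2$. Derivatives falling on $\mathcal G$ contribute $O(\varepsilon dD/n)$ by (A.10), since $\|H\|\lesssim\varepsilon$. Derivatives falling on $H$ contribute
$$\frac2n\mathcal G_{\lambda\mu}\mathcal G_{\alpha\beta}\big\{\operatorname{tr}(N_\lambda S_2N_\mu N_\alpha S_1N_\beta)+\operatorname{tr}(N_\lambda S_2N_\beta N_\alpha S_1N_\mu)\big\}.$$
Represent each $\mathcal G$ as $\mathbb E(B'G\otimes\hat G)$. Hölder's inequality then allows us to replace $\mathcal G$ by $\Pi$, at a cost $O(\varepsilon dD/n)$. Taking expectations of $S_1$ and $S_2$, we find
$$I_3\simeq4|M|^2/n,\qquad I_4\simeq0.\tag{A.11}$$

**Step 3: expansions.** Put $w=h+\xi$, so that $|w|\lesssim\rho$ and $\|w\|\lesssim\varepsilon$. Let $\Psi$ be a map whose derivatives obey (3) with $s=2$. Substituting $h=w-\xi$ in Taylor's formula gives
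$$\Psi(h)=\Psi(0)+\Psi'(0)h+\tfrac12\Psi''(0)[\xi,\xi]+O(\varepsilon\rho),$$
and the quadratic term is $O(\rho)$. In particular, $\Delta-\zeta=U+\xi=O(\rho)$.

Let $Q=\langle K,W\rangle$, an operator on $T$. Then
$$HU=\xi^2+O(\varepsilon\rho),\qquad\Pi^\perp U=-\tfrac12L(\xi,\xi)+O(\varepsilon\rho),\qquad\Pi\Delta=Q\xi+O(\varepsilon\rho).\tag{A.12}$$

Only the last relation needs more argument. The likelihood equation gives
$$\Pi\Delta=-\int_0^1\langle B''(th)[h,\cdot],\Delta\rangle\,dt.$$
The part with $w$ in place of $h$ is $O(\varepsilon\rho)$, because $\|\langle B''(th),\Delta\rangle\|\lesssim\varepsilon$. In the part with $\xi$, replacing $B''(th)$ by $B''(0)$ costs $O(\varepsilon\delta r)$. This follows from $|U|\lesssim r$ and from (A.4) for $(B''(\theta)-B''(0))[u,\cdot]$, with $\|\theta\|\lesssim\varepsilon$ and $\|u\|\lesssim\delta$. Replacing $\Delta$ by $\zeta$ then costs $O(\delta\rho)$.

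Since $\xi=\Pi\Delta-\Pi U$, it follows that
$$w=Q\xi+\Pi\{\xi^2-\tfrac12B''(0)[\xi,\xi]\}+O(\varepsilon\rho).\tag{A.13}$$

We shall also meet the number $x=\sum_{ij}\operatorname{tr}(A_iA_jA_iA_j)$. It equals $\operatorname{tr}(X^2P)$, where $X=\sum A_i\otimes A_i$ and $P$ exchanges the two factors. Hence $|x|\le|X|^2=d$.

**Step 4: the term $I_2$.** Put $B_i=B'A_i$, and define
$$g_{ij}=\langle B_i,B_j\rangle,\qquad\mathcal J(X)_{ij}=\langle B_i\circ B_j,X\rangle,\qquad\mathcal U_{ij}=\operatorname{tr}(B_iUB_jU).$$
Let $\Theta_h(u,v)=2(B'u)\circ(B'v)-B''[u,v]$ and $\mathcal N=\langle\Theta_h,\Delta\rangle$. Then
$$\mathcal H=g-2\mathcal J(U)+\mathcal U+\langle B'',\Delta\rangle,\qquad g+2\mathcal J(W)=\mathcal H+\mathcal N-\mathcal U.$$
Therefore
$$I_2=d-\operatorname{tr}\mathcal H^{-1}\mathcal U+\operatorname{tr}(\mathcal H^{-1}-g^{-1})\mathcal N+\operatorname{tr}g^{-1}\mathcal N.$$

For the first trace, Hölder's inequality gives $\operatorname{tr}\mathcal H^{-1}\mathcal U=\sum_i\operatorname{tr}(A_i\xi A_i\xi)+O(\varepsilon\kappa^2)$. The sum has mean $\sigma^2x$, so this trace is negligible.

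For the second trace, apply (A.4) in root mean square form to $(\Theta_\theta-\Theta_0)(G,\cdot)$ and $(B''(\theta)-B''(0))[G,\cdot]$, with $\|\theta\|\lesssim\varepsilon$. With (A.1) and $\Delta-\zeta=O(\rho)$, this gives
$$\mathcal N=\langle L,W\rangle+O(\varepsilon\kappa),\qquad\mathcal H^{-1}-g^{-1}=-Q-2(\langle A_i\circ A_j,\xi\rangle)_{ij}+O(\varepsilon\kappa).$$
The leading terms are $O(\kappa)$. Since $\xi$ and $\zeta$ are uncorrelated, the second trace is $\simeq-\sigma^2\langle K,L\rangle$.

The third trace is $\langle\mu(h),\Delta\rangle$, where $\mu(h)=\sum_i\Theta_h(A_i,g^{-1}A_i)$. We have $\Pi^\perp\mu(0)=\bar L$ and
$$|\mu(0)|\lesssim\sqrt{dD},\qquad|\mu'(h)v|\lesssim D|v|,\qquad|\mu''(h)[u,v]|\lesssim D\|u\||v|.$$
Indeed, a derivative in direction $v$ falling on $\Theta_h$ is bounded by a constant times $|v|\,\mathbb E\|G\|\|g^{-1}G\|$. One falling on $g^{-1}$ is bounded by (A.1) and $|\partial_vg|\lesssim\sqrt D|v|$. A further derivative in direction $u$ costs a factor $\|u\|$.

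Apply (A.4) to $\mu'(0)$ and to $\mu'(\theta)-\mu'(0)$ with $\|\theta\|\lesssim\varepsilon$. This gives
$$\langle\mu(h)-\mu(0),\Delta\rangle=-\langle\mu'(0)\xi,\zeta\rangle+O(\varepsilon\kappa^2)\simeq0.$$
By (A.12), $\mathbb E\chi\Delta=-\bar L/n+O(\varepsilon\rho)$. As $\sqrt{dD}\le n\rho$, the third trace is $\simeq-|\bar L|^2/n$. Altogether,
$$I_2\simeq d-\{2\langle K,L\rangle+|\bar L|^2\}/n.\tag{A.14}$$

**Step 5: the term $I_1$.** Computing with the eigenvalues of $H$ gives $|H|^2-2\langle H^2,U\rangle=|U|^2-|HU|^2$. Squaring $\xi=\Pi\Delta-\Pi U$ gives $|\Pi U|^2=|\xi|^2-|\Pi\Delta|^2+2\langle\Pi U,\Delta\rangle$. Since $\langle B'h,\Delta\rangle=0$, we obtain the exact identity
$$\frac2nI_1=|\xi|^2-|\Pi\Delta|^2+|\Pi^\perp U|^2-|HU|^2+2\langle\varphi(h),\Delta\rangle,\tag{A.15}$$
where $\varphi(h)=\Pi U+H^2-B'(h)h$.

The map $\varphi$ vanishes to second order at $0$. Put $\psi=\Pi^\perp\varphi$. Its quadratic part is $V(h,h)$, with $V=J-K=(L-K)/2$. We split
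$$\langle\varphi,\Delta\rangle=\langle\Pi\varphi,\Pi\Delta\rangle+\langle\psi,\Pi^\perp U\rangle+\langle\psi,W\rangle.$$
Step 3 evaluates the first two terms with error $O(\varepsilon\rho^2)$.

For the third, expand $\psi(h)$ about $-\xi$. On $\mathcal C$ we have $\|\langle\psi''(\theta),W\rangle\|\lesssim\varepsilon$, by (A.3), (3) and $\|\zeta\|\lesssim1$. So the term quadratic in $w$ is $O(\varepsilon\rho^2)$.

Next apply (A.4), on $\|\theta\|\lesssim\delta$, to the remainders of the Taylor polynomials of $\psi'(\theta)$ of degrees one and two. These have $\Lambda\lesssim\delta^2$ and $\Lambda\lesssim\delta^3$ respectively. We obtain
$$\langle\psi(h),W\rangle=\langle V(\xi,\xi)-2V(\xi,w)-\tfrac16\psi'''(0)[\xi,\xi,\xi],\zeta\rangle+O(\varepsilon\rho^2).$$
Since $|V(\xi,\cdot)^*W|\lesssim\rho$, we may substitute (A.13) for $w$. Thus
$$\langle\varphi,\Delta\rangle=\langle V(\xi,\xi),\zeta\rangle-2\langle V(\xi,Q\xi),\zeta\rangle-\tfrac12\langle V(\xi,\xi),L(\xi,\xi)\rangle+P_{31}+O(\varepsilon\rho^2),$$
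where $P_{31}$ is a polynomial of degree three in $\xi$ and degree one in $\zeta$.

It remains to take expectations. The joint cumulant of $\langle X_1,W\rangle,\dots,\langle X_k,W\rangle$ is
$$(2/n)^{k-1}\sum_\pi\operatorname{tr}(X_1X_{\pi(2)}\cdots X_{\pi(k)}),$$
where $\pi$ runs over the permutations of $2,\dots,k$. Every quartic above has one of two forms:

- $\langle\Theta(\xi,\xi,\xi),W\rangle$, with $|\Theta|^2\lesssim dD^2$;
- $\sum_i\langle\Theta(A_i,\xi),W\rangle\langle\tilde\Theta(A_i,\xi),W\rangle$, with $\Theta,\tilde\Theta$ admissible.

Its fourth-cumulant part is $O(n^{-3})$ times a bounded number of expected traces. In the first case the factors are $\Theta(G_1,G_2,G_3)$, $G_1,G_2,G_3$. In the second they are $\Theta(G_3,G_1)$, $\tilde\Theta(G_3,G_2)$, $G_1,G_2$. By Hölder's inequality this part is $O(dD^2/n^3)=O(\varepsilon\rho^2)$.

Only pairings therefore matter in the quartics, and $P_{31}$ has none. Up to $O(\varepsilon\rho^2)$ the means are as follows, where the last line comes from the third cumulant.

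| Polynomial | Mean divided by $\sigma^4$ |
|---|---|
| $\lvert Q\xi\rvert^2$ | $\lvert K\rvert^2$ |
| $\lvert L(\xi,\xi)\rvert^2$ | $\lvert\bar L\rvert^2+2\lvert L\rvert^2$ |
| $\operatorname{tr}\xi^4$ | $2\lvert M\rvert^2+x$ |
| $\langle V(\xi,\xi),L(\xi,\xi)\rangle$ | $\langle\bar V,\bar L\rangle+2\langle V,L\rangle$ |
| $\langle V(\xi,Q\xi),\zeta\rangle$ | $\langle V,K\rangle$ |
| $\langle V(\xi,\xi),\zeta\rangle$ | $2\langle V,J\rangle$ |

Since $2J=K+L$, the mean of $\chi\langle\varphi,\Delta\rangle$ is
$$-\sigma^4\{\langle V,K\rangle+\tfrac12\langle\bar V,\bar L\rangle\}+O(\varepsilon\rho^2).$$
Substituting this and (A.12) in (A.15) gives
$$I_1\simeq d+\frac1n\Big\{|L|^2-2\langle K,L\rangle-\frac12|\bar L|^2+\langle\bar K,\bar L\rangle-4|M|^2\Big\}.\tag{A.16}$$

Insert (A.11), (A.14) and (A.16) in (A.9). The terms $|M|^2$ cancel, and $R\simeq\nu+b$. Since $\mathbb ER_0=p(p+1)/2$, Chebyshev's inequality and (A.8) prove the first assertion of Lemma 2.2.

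### A.5. Proof of Lemma 2.2: estimation of the shift

After whitening at $\hat\Sigma$, the first two derivatives of the parametrization are
$$B^{-1/2}(B'u)B^{-1/2}\quad\text{and}\quad B^{-1/2}B''[u,v]B^{-1/2}.$$
The first differs from the inclusion $T\to\mathbb S$ by $O(\varepsilon)$ in operator norm. Hence its Gram matrix and the normal projection also change by $O(\varepsilon)$.

The second derivative, and the Jordan product of two first derivatives, differ from their values at $0$ by $\varepsilon$ times admissible maps. By (A.1), in the correspondingly orthonormalized basis, each of $K,L,\bar K,\bar L$ changes by $O(\varepsilon\sqrt{dD})$. Each has norm $O(\sqrt{dD})$. So, on the support of $\chi$,
$$|b(\hat\Sigma)-b|\lesssim\varepsilon dD/n\lesssim\eta.\qquad∎$$
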